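# ON THE ALMOST SURE SIZE OF A DIFFERENTIAL RELATIVE TO THE KOLMOGOROV DISTANCE, WITH APPLICATION TO QUASI-DIFFERENTIALS OF M-STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For independent observations from a continuous distribution function $F$, the linear term $\int\psi\,d(F_n-F)$ of a statistical function is at most the total variation of $\psi$ times the Kolmogorov distance $D_n$. This bound is void for the mean of an unbounded variable. We determine the almost sure order of the large values of $\int\psi\,d(F_n-F)/D_n$ for every $\psi$ with finite positive variance.

The norming is the $K$-functional between bounded variation and $L^2(F)$, evaluated at $(2/\pi)\log\log n$, with $\psi$ Winsorized at $\pm n$. The upper limit of the normed ratio lies in $[\frac12,1]$. It equals 1 when $\psi$ has bounded variation on bounded intervals, and it is less than 1 for a Weierstrass function. For normal observations, $(\bar X_n-\mu)/(D_n\sqrt{\log\log\log n})$ has upper limit $4\sigma$.

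We apply this to decide when the strong stochastic quasi-differential of Boos and Serfling (1977) is a differential. The criterion is sufficient under finite variance, and necessary under a slightly stronger moment condition together with a monotonicity condition. It shows that some sample expectiles have a quasi-differential but no differential, and that strong stochastic differentials do not obey the chain rule.

## 1. Introduction.

Let $X_1,X_2,\ldots$ be independent with continuous distribution function $F$. Let $F_n$ be the sample distribution function, and put $D_n=\|F_n-F\|_\infty$ and $L_n=\log\log n$. In the terminology of Boos and Serfling (1977), statistics $T_n$ converging with probability 1 (w.p.1) to $T_0$ have a *strong stochastic differential* if

$$T_n-T_0=T(F;F_n-F)+o(D_n)\quad\text{w.p.1},\tag{1.1}$$

where $T(F;\cdot)$ is linear. The linear term usually has the form

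$$S_n=\int\psi\,d(F_n-F),$$

with $\psi$ the influence curve. For M-estimates, those authors obtain (1.1) only with $Z_nS_n$ in place of $S_n$, where $Z_n\to1$. They call the result a *quasi-differential*. The factor $Z_n$ can be dropped exactly when $(Z_n-1)R_n\to0$, where

$$R_n=S_n/D_n.\tag{1.2}$$

Ratios of this kind also occur in their conditions (4.66′) and (4.98), which require a starting estimator or a scale estimator to have error $O(D_n)$ w.p.1. Their Lemma 3.1, a form of Koksma's (1942/43) inequality, bounds $|R_n|$ by the total variation $\|\psi\|_V$. We ask how large $R_n$ becomes when the variation is infinite.

The numerator is governed by the law of Hartman and Wintner (1941). The small values of the denominator, about which Boos and Serfling also inquired, were determined by Mogulskii (1979). Dividing one law by the other gives $R_n=O(L_n)$. This is never the true order, because a small $D_n$ restrains $S_n$.

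The true order is described by

$$K(t;\psi)=\inf_v\big\{\|v\|_V+t\,\|\psi-v\|_{L^2(F)}\big\}.\tag{1.3}$$

Write $\psi^{[a]}=\max(-a,\min(\psi,a))$ and $\kappa_n=K(2L_n/\pi;\psi^{[n]})$. Theorem 4.1 states that, whenever $0<\operatorname{Var}\psi(X_1)<\infty$,

$$\tfrac12\le\limsup_{n\to\infty}\frac{R_n}{\kappa_n}\le\limsup_{n\to\infty}\frac{|R_n|}{\kappa_n}\le1\quad\text{w.p.1}.\tag{1.4}$$

Both upper limits equal 1 under a local condition on $\psi$, which holds in particular for monotone and for locally Lipschitz functions. For example, if $F$ is $N(\mu,\sigma^2)$, then

$$\limsup_{n\to\infty}\frac{\bar X_n-\mu}{D_n\sqrt{\log\log\log n}}=4\sigma\quad\text{w.p.1}.\tag{1.5}$$

Theorem 4.2 shows that without the local condition the upper limits can be less than 1.

Section 2 collects properties of the norming, and Section 3 gives inequalities for the Brownian bridge. Section 4 carries these over to the sample and treats examples. Section 5 makes the application to quasi-differentials and closes with comparisons to earlier work.

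## 2. The norming functional.

**2.0. *Preliminary remarks.*** Throughout, $F$ is continuous and $\psi$ is a Borel function with $0<\operatorname{Var}\psi(X_1)<\infty$. The letters $c,C$ denote positive constants, which may depend on $\psi$, $F$ and fixed parameters. We abbreviate $K(t;\psi)$ to $K(t)$ and put

$$\kappa(s)=K\big(2s/\pi;\psi^{[\exp\exp s]}\big),\qquad V_0=\inf\{\|v\|_V:\ v=\psi\ \text{a.e. }F\}.$$

Thus $\kappa_n=\kappa(L_n)$. Two further conditions will be imposed only where stated.

CONDITION V. There is a closed Lebesgue-null set $\Gamma\subset[0,1]$, containing 0 and 1, such that $\psi\circ F^{-1}$ has bounded variation on every closed subinterval of $[0,1]\setminus\Gamma$. □

CONDITION M. $E\{\psi^2(X_1)[\log\log(3+|\psi(X_1)|)]^2\}<\infty$. □

Condition V holds with $\Gamma=\{0,1\}$ whenever $\psi$ has bounded variation on bounded intervals.

The variables $F(X_i)$ are uniform, and $X_i=F^{-1}(F(X_i))$ w.p.1. Composition with $F$ or $F^{-1}$ does not increase variation. Hence passing to $F(X_i)$ and $\psi\circ F^{-1}$ leaves $D_n$, $S_n$, $K$, $\kappa$ and $V_0$ unchanged. In the proofs of Sections 2–4 we therefore take $F$ uniform on $(0,1)$.

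**2.1. *Basic properties.*** From (1.3), $K(t;\cdot)$ is a seminorm bounded by $t\|\cdot\|_2$, and

$$K(t;h)\le K(At;h)\le A\,K(t;h),\qquad A\ge1.\tag{2.1}$$

If $\phi$ has Lipschitz constant 1, then replacing $v$ by $\phi\circ v$ gives

$$K(t;\phi\circ h)\le K(t;h).\tag{2.2}$$

In particular, $K(t;\psi^{[a]})$ is nondecreasing in $a$. The next result is the usual duality for $K$-functionals (compare Bergh and Löfström (1976)).

LEMMA 2.1. *For $h\in L^2$, $K(t;h)$ is the maximum of $\int hu'$ over absolutely continuous $u$ with $u(0)=u(1)=0$, $\|u\|_\infty\le1$ and $\|u'\|_2\le t$.*

PROOF. For such $u$, integration by parts gives $\int hu'\le\|v\|_V+t\|h-v\|_2$ for every $v$. Conversely, the Hahn–Banach theorem provides $f\in L^2$ with $\int hf=K(t;h)$ and $|\int gf|\le K(t;g)$ for all $g\in L^2$. Then $\|f\|_2\le t$. Taking $g=1$ and $g=1_{(0,x]}$ shows that $u(x)=\int_0^xf$ is admissible. □

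LEMMA 2.2. (i) *The function $\kappa(s)$ is nondecreasing, is $O(s)$, and tends to $V_0\in(0,\infty]$. Also $K(t)\to V_0$.*

(ii) *There are constants $C_0,C$ such that, for large $n$,*

$$E\{\psi^2(X_1);\ C_0L_n<|\psi(X_1)|\le n\}\le C\kappa_n^2/L_n^2.\tag{2.3}$$

(iii) *Under Condition M, $\kappa(s)-K(2s/\pi)\to0$.*

PROOF. (i) Monotonicity, the bound $O(s)$, and $\kappa(s)\le K(2s/\pi)\le V_0$ are immediate. If $\lim\kappa(s)<\infty$, nearly optimal functions $v$ in (1.3) converge to $\psi$ in $L^2$. By Helly's selection theorem, $\psi$ then agrees a.e. with a function of variation at most $\lim\kappa(s)$. This proves $\kappa(s)\to V_0$. It also proves $V_0>0$, since $\psi$ is not a.e. constant.

(ii) Put $t=2L_n/\pi$. Choose $v$ with

$$\|v\|_V+t\|\psi^{[n]}-v\|_2\le2\kappa_n\le2t\|\psi\|_2.$$

Then $|\int v|\le3\|\psi\|_2$, so $\|v\|_\infty\le(3+2t)\|\psi\|_2\le C_0L_n/2$ for suitable $C_0$. On the set in (2.3) we have $|\psi^{[n]}-v|\ge|\psi|/2$. The left side of (2.3) is therefore at most $16\kappa_n^2/t^2$.

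(iii) With $a=\exp\exp s$, the difference is at most $s\|\psi-\psi^{[a]}\|_2$ in absolute value. The square of this is at most $E\{\psi^2(\log\log|\psi|)^2;|\psi|>a\}$, which tends to 0. □

## 3. Inequalities for the Brownian bridge.

**3.0. *Preliminary remarks.*** Let $B$ be a Brownian bridge, with supremum norm $\|B\|$. Write $B[h]=\int h\,dB$. This variable is centered normal with variance at most $\|h\|_2^2$, and $|B[v]|\le\|v\|_V\|B\|$ w.p.1. Kolmogorov's distribution satisfies

$$\log P\{\|B\|\le\varepsilon\}\sim-\pi^2/(8\varepsilon^2),\qquad\varepsilon\to0.\tag{3.1}$$

We use the Gaussian correlation inequality (Royen (2014)): for closed convex symmetric sets $A_1,A_2$ and a centered Gaussian law,

$$P(A_1\cap A_2)\ge P(A_1)P(A_2).\tag{3.2}$$

It passes from finite dimensions to the sets considered below by approximation. The case in which one set is a slab is due to Khatri (1967) and Šidák (1967).

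**3.1. *An upper bound.***

LEMMA 3.1. *For each $\theta\in(0,1)$ there is $C_\theta$ such that, for all $h\in L^2$ and $t>0$,*

$$P\{|B[h]|>K(t;h)\|B\|\}\le C_\theta\,e^{-\theta\pi t/2}.$$

PROOF. Let $\varepsilon>0$, and choose $v$ with $\|v\|_V+t\|h-v\|_2\le K(t;h)+\varepsilon$. If $|B[h]|>(K(t;h)+\varepsilon)\|B\|$, then $|B[h-v]|>t\|h-v\|_2\|B\|$. This is a null event if $B[h-v]$ is degenerate. Otherwise it implies $|Z|>t\|B\|$, where $Z$ is $B[h-v]$ standardized.

Apply (3.2) to the slab $\{|Z|\le j-1\}$ and take complements. With (3.1), this gives

$$P\{|Z|>t\|B\|\}\le\sum_{j\ge1}P\{|Z|\ge j-1\}\,P\{\|B\|\le j/t\}\le C\sum_{j\ge1}\exp\Big[-\frac{(j-1)^2}{2}-\frac{\theta\pi^2t^2}{8j^2}\Big].$$

Now $j^2/2+\pi^2t^2/(8j^2)\ge\pi t/2$, and $\sum_j\exp[\theta j^2/2-(j-1)^2/2]<\infty$. Let $\varepsilon\downarrow0$. □

**3.2. *A lower bound.*** We first add a one-sided constraint to the familiar estimate for shifted balls.

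LEMMA 3.2. *Let $u(0)=u(1)=0$ and $u'\in L^2$, and let $A$ be a closed convex symmetric set of paths. For $h\in L^2$,*

$$P\Big\{B-u\in A,\ B[h]\ge\int hu'\Big\}\ge\tfrac13P\{B\in A\}\exp\big(-\tfrac12\|u'\|_2^2-\|u'\|_2\big).$$

PROOF. By the Cameron–Martin formula, the left side equals

$$e^{-\|u'\|_2^2/2}\,E\{e^{-B[u']};\ B\in A,\ B[h]\ge0\}.$$

Restrict the expectation to $|B[u']|\le\|u'\|_2$. By (3.2), the event $\{B\in A,\ |B[u']|\le\|u'\|_2\}$ has probability at least $\frac23P\{B\in A\}$. By symmetry, at least half of this probability lies in $\{B[h]\ge0\}$. □

Put $\gamma=1$ if Condition V holds, and $\gamma=\frac12$ otherwise.

LEMMA 3.3. *Let $0<\delta<\frac14$. For all large $s$ there is $r\in[s^{-1/2},1]$ such that, for every $a\ge\exp\exp s$,*

$$P\big\{\gamma\|B\|\le(1+\delta)r,\ \ B[\psi^{[a]}]\ge(1-\delta)r\kappa(s)\big\}\ge e^{-(1+\delta/4)s}.\tag{3.3}$$

PROOF. Suppose first that $V_0<\infty$, so that $\psi^{[a]}=\psi$ a.e. for large $a$. Lemmas 2.1 and 2.2 give a fixed $u$ with $\|u\|_\infty\le1$ and $\int\psi u'\ge(1-\delta)V_0$. Take $r=1$ and $A=\{\|w\|\le\delta\}$ in Lemma 3.2. The probability in (3.3) is then bounded away from 0.

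Now let $V_0=\infty$. Put $t=2s/\pi$ and $r=\pi/(2\sqrt s)$, so that

$$\frac{r^2t^2}{2}=\frac{\pi^2}{8r^2}=\frac s2.\tag{3.4}$$

Let $u$ be the maximizer of Lemma 2.1 for $K(t;\psi^{[a]})$, and note that $K(t;\psi^{[a]})\ge\kappa(s)$. Apply Lemma 3.2 to $ru$ and $A=\{\|w\|\le r\}$. By (3.1) and (3.4), the event $\{\|B\|\le2r,\ B[\psi^{[a]}]\ge r\kappa(s)\}$ has probability at least $e^{-(1+o(1))s}$. This settles the case $\gamma=\frac12$.

Under Condition V, the factor 2 can be removed by confining the shift to a small set. Choose a finite union $O$ of closed intervals, of total length $\lambda<\delta^3/10$, which is a neighborhood of $\Gamma$ in $[0,1]$. Choose a Lipschitz function $\chi$ with $0\le\chi\le1$, equal to 1 near $\Gamma$ and to 0 off $O$.

The function $(1-\chi)u$ vanishes outside, and at the endpoints of, finitely many fixed closed intervals on which $\psi$ has bounded variation. Winsorizing does not increase that variation. Hence, uniformly in $a$ and for large $s$,

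$$\int\psi^{[a]}(\chi u)'\ge\kappa(s)-C\ge(1-\delta)\kappa(s),\qquad\|(\chi u)'\|_2\le t+C.$$

Take

$$A=\{w:\ \|w\|\le r,\ \sup\nolimits_O|w|\le\delta r\}.$$

If $B-r\chi u\in A$, then $\|B\|\le(1+\delta)r$.

On an interval $I$, the process $B$ is its linear interpolant plus an independent bridge of duration $|I|$. Require the two endpoint values and this bridge to be bounded by $\varepsilon/2$. Then (3.1) and (3.2) give

$$P\{\sup\nolimits_I|B|\le\varepsilon\}\ge\exp\big[-(\pi^2|I|/2+o(1))\varepsilon^{-2}\big].$$

A further use of (3.2) yields

$$P\{B\in A\}\ge\exp\big[-(\tfrac12+2\lambda/\delta^2+o(1))s\big].$$

Since $2\lambda/\delta^2<\delta/5$, Lemma 3.2 applied to $r\chi u$ gives (3.3). □

## 4. Almost sure behavior of the ratio.

**4.0. *Preliminary remarks.*** Write $\alpha_n=\sqrt n(F_n-F)$, $\alpha_n[h]=\int h\,d\alpha_n$ and $R_n[h]=\alpha_n[h]/\|\alpha_n\|$. Mogulskii (1979) proved that $\liminf\sqrt{nL_n}\,D_n=\pi/\sqrt8$ w.p.1. Consequently, w.p.1,

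$$nD_n\ge(n/L_n)^{1/2}\quad\text{for all large }n.\tag{4.1}$$

We work in dyadic blocks, with

$$N=2^k,\qquad a_k=k^{-14}\sqrt N,\qquad h_k=\psi^{[a_k]}.$$

**4.1. *Removal of large values.*** The next lemma is what allows us to assume only finite variance.

LEMMA 4.1. *With probability 1, $\max_{N\le n<2N}|R_n[\psi-h_k]|=o(\kappa_N)$ as $k\to\infty$.*

PROOF. Put $\xi=|\psi(X_1)|$, $b_k=k\sqrt N$ and $y_k=\kappa_N(N/L_N)^{1/2}$. By Lemma 2.2(i), $a_k<y_k<b_k$ for large $k$. In view of (4.1), it suffices to show that $\max_{n<2N}\sqrt n\,|\alpha_n[\psi-h_k]|=o(y_k)$ w.p.1.

Split $\psi-h_k$ according as $|\psi|\le y_k$, $y_k<|\psi|\le b_k$ or $|\psi|>b_k$. Apply Doob's inequality with fourth moments to the first part, and Markov's inequality with first moments to the others. For $\varepsilon>0$,

$$P\Big\{\max_{n<2N}\sqrt n\,|\alpha_n[\psi-h_k]|>\varepsilon y_k\Big\}\le C_\varepsilon(\mathrm I_k+\mathrm{II}_k^2+\mathrm{III}_k),$$

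where

$$\mathrm I_k=N\,E\{\min(\xi^4/y_k^4,\ \xi/y_k);\ a_k<\xi\le b_k\},$$

$$\mathrm{II}_k=Ny_k^{-2}E\{\xi^2;\ a_k<\xi\le b_k\},\qquad\mathrm{III}_k=Ny_k^{-1}E\{\xi;\ \xi>b_k\}.$$

We show that the three terms are summable over large $k$.

Since $N/y_k\le Cb_k$ and $\sum_{k:\,b_k<\xi}b_k\le C\xi$, we have $\sum\mathrm{III}_k\le CE\xi^2<\infty$.

For the other two terms, put $x_m=\exp\exp2^m$. For $x_m\le x<x_{m+1}$ define

$$H(x)=E\{\xi^2;\ x_m\le\xi\le x\},\qquad w(x)=2^{m/2}H(x)^{3/4}.$$

On each such interval, $\int H^{-3/4}\,dH\le4(E\xi^2)^{1/4}$. Therefore

$$E\{\xi^2/w(\xi);\ \xi\ge x_1\}<\infty.\tag{4.2}$$

Suppose that $k$ is large and $a_k<x\le b_k$. Then $L_N\asymp2^m$ and $C_0L_N<x_m\le x\le N$. By (2.3) and $\kappa_N\ge c$,

$$\kappa_N^2\ge c\max(1,4^mH(x))\ge c\,(4^mH(x))^{3/4}.$$

It follows that

$$y_k^2\ge c\,N\,w(x),\qquad a_k<x\le b_k.\tag{4.3}$$

With $z_k=\xi/\sqrt{Nw(\xi)}$, (4.3) gives

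$$\mathrm I_k\le C\,E\Big\{\frac{\xi^2}{w(\xi)}\min(z_k^2,z_k^{-1});\ \xi\ge x_1\Big\}.$$

The $z_k$ form a geometric progression, so $\sum_k\min(z_k^2,z_k^{-1})\le C$. Thus $\sum\mathrm I_k<\infty$ by (4.2).

Finally, (2.3) gives $\mathrm{II}_k\le C/L_N$. Together with (4.3), this yields

$$\mathrm{II}_k^2\le CL_N^{-1}E\{\xi^2/w(\xi);\ a_k<\xi\le b_k\}.$$

A given large $x$ belongs to $(a_k,b_k]$ for $O(\log\log x)$ values of $k$, and $L_N\asymp\log\log x$ for each of them. So $\sum\mathrm{II}_k^2<\infty$, again by (4.2). The Borel–Cantelli lemma completes the proof. □

**4.2. *Gaussian approximation.*** We use the coupling of Yurinskii (1977), in the form given by Pollard (2002, Chapter 10). Let $\zeta_i$ be independent centered vectors in $\mathbb R^d$, let $\eta>0$, and put $\beta=d\eta^{-3}\sum E|\zeta_i|^3$. Then $\sum\zeta_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability at most $C\beta(1+|\log\beta|/d)$, where $C$ is universal.

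LEMMA 4.2. *For large $k$ and $N/2\le n\le2N$, there is a coupling of $\alpha_n$ and $B$ such that*

$$P\Big\{\big|\,\|\alpha_n\|-\|B\|\,\big|+\big|\alpha_n[h_k]-B[h_k]\big|>8/k\Big\}\le Ck^{-3}.$$

PROOF. Take $d=k^7$ and $\eta=1/k$. Apply the coupling to the vector with coordinates $\alpha_n(j/d)$, $1\le j<d$, and $\alpha_n[h_k]$. Since $E|h_k|^3\le a_k\|\psi\|_2^2$, we have

$$\sum E|\zeta_i|^3\le Cn^{-1/2}(d^{3/2}+a_k)\le Ck^{-14},$$

so $\beta\le Ck^{-4}$. Extend the Gaussian vector to a bridge $B$.

The process $\alpha_n(x)/(1-x)$ is a martingale. Doob's inequality therefore gives

$$E\sup_{x\le1/d}|\alpha_n(x)|^4\le CE\alpha_n(1/d)^4\le Cd^{-2}.$$

The increments on each of the $d$ grid cells have the same law. Hence $\|\alpha_n\|$ differs from its maximum on the grid by more than $1/k$ with probability at most $Cd^{-1}k^4=Ck^{-3}$. The same argument applies to $B$. □

**4.3. *The limit theorem.***

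LEMMA 4.3. *Let $\rho>0$ and $0<\delta<1$. If*

$$P\{|B[h_k]|>\rho\,\kappa_N\|B\|\}=O(k^{-1-\delta}),\tag{4.4}$$

*then $\limsup|R_n|/\kappa_n\le\rho$ w.p.1.*

PROOF. Choose a set $J_k$ of $O(k^{\delta/2})$ integers in $[N,2N)$ such that every $n$ in this block satisfies $0\le n-m\le Nk^{-\delta/2}$ for some $m\in J_k$. By (4.4), Lemma 4.2 and the Borel–Cantelli lemma, w.p.1 for all large $k$,

$$|\alpha_m[h_k]|\le\rho\kappa_N(\|\alpha_m\|+8/k)+8/k,\qquad m\in J_k.\tag{4.5}$$

Let $p\ge4$. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) gives $E(jD_j)^p\le C_pj^{p/2}$. Rosenthal's (1970) inequality gives

$$E|\sqrt j\,\alpha_j[h_k]|^p\le C_p(j^{p/2}+ja_k^{p-2}).$$

By Doob's inequality,

$$E\max_{j\le Nk^{-\delta/2}}\big(jD_j+\sqrt j\,|\alpha_j[h_k]|\big)^p\le C_pN^{p/2}\big(k^{-\delta p/4}+k^{-14(p-2)}\big).$$

Apply this, with $p$ large, to the observations following each $m\in J_k$. By Borel–Cantelli again, w.p.1 for all large $k$, both $nD_n$ and $\sqrt n\,\alpha_n[h_k]$ differ from their values at the corresponding $m$ by at most $\sqrt N/L_N$.

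By (4.1), both $\sqrt N/L_N$ and $\sqrt N/k$ are $o(nD_n)$. Hence (4.5) gives $|R_n[h_k]|\le(\rho+o(1))\kappa_N$ throughout the block. Now use Lemma 4.1 and $\kappa_N\le\kappa_n$. □

LEMMA 4.4. *Let $0<\delta<\frac14$. With probability 1, as $s\to\infty$ through the integers,*

$$\max\{R_n:\ s\le L_n\le(1+\delta)s\}\ \ge\ \gamma(1-4\delta)\,\kappa(s)-o\big(\kappa((1+\delta)s)\big).$$

PROOF. Put $k_j=\lceil j^{1+\delta/4}\rceil$ and $n_j=2^{k_j}$. Let $\alpha_j^*$ be the empirical process of the observations with indices in $(n_{j-1},n_j]$. These processes are independent, and

$$\alpha_{n_j}=\sqrt{1-q_j}\,\alpha_j^*+\sqrt{q_j}\,\alpha_{n_{j-1}},\qquad q_j=\frac{n_{j-1}}{n_j}\le2^{1-(j-1)^{\delta/4}}.$$

Markov's inequality and Borel–Cantelli show that, w.p.1 for all large $j$,

$$\|\alpha_{n_j}-\alpha_j^*\|+\big|\alpha_{n_j}[h_{k_j}]-\alpha_j^*[h_{k_j}]\big|\le1/k_j.\tag{4.6}$$

Consider the indices $j$ with $s+1\le L_{n_j}\le(1+\delta)s$. Since $L_{n_j}=(1+\delta/4)\log j+O(1)$, there are at least $e^{(1+\delta/2)s}$ of them when $s$ is large. Each satisfies $k_j\ge e^s$ and $a_{k_j}\ge\exp\exp s$.

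Take $r$ from Lemma 3.3. By that lemma and Lemma 4.2, each of the independent events

$$\big\{\gamma\|\alpha_j^*\|\le(1+\delta)r+8/k_j,\ \ \alpha_j^*[h_{k_j}]\ge(1-\delta)r\kappa(s)-8/k_j\big\}$$

has probability at least $\frac12e^{-(1+\delta/4)s}$. The probability that none occurs is at most $\exp(-\frac12e^{\delta s/4})$, which is summable in $s$.

So w.p.1 one of these events occurs for every large $s$. For that index, (4.6) and $1/k_j=o(r)$ give

$$R_{n_j}[h_{k_j}]\ge\gamma\,\frac{1-2\delta}{1+2\delta}\,\kappa(s)\ge\gamma(1-4\delta)\kappa(s).$$

Lemma 4.1 supplies the remaining term. □

THEOREM 4.1. *Let $\{X_i\}$ be independent with continuous distribution function $F$, and let $0<\operatorname{Var}\psi(X_1)<\infty$. Then (1.4) holds. Moreover:*

(i) *Under Condition V, both upper limits in (1.4) equal 1.*

(ii) *Under Condition M, $\kappa_n$ may be replaced by $K(2L_n/\pi)$.*

(iii) *Under Conditions V and M together,*

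$$\lim_{n\to\infty}\frac{\max_{m\le n}R_m}{K\big(\frac2\pi\log\log n\big)}=1\quad\text{w.p.1}.$$

PROOF. Let $0<\delta<\frac14$ and $t=2L_N/\pi$. By (2.1) and (2.2), $K((1+\delta)t;h_k)\le(1+\delta)\kappa_N$. Lemma 3.1 therefore gives

$$P\{|B[h_k]|>(1+\delta)\kappa_N\|B\|\}=O(k^{-\theta(1+\delta)})$$

for every $\theta<1$. Apply Lemma 4.3 and let $\delta\downarrow0$ to obtain the upper bound in (1.4).

There are infinitely many integers $s$ with $\kappa((1+\delta)s)\le(1+2\delta)\kappa(s)$, since otherwise $\kappa(s)/s$ would be unbounded. Along these integers, Lemma 4.4 gives

$$\limsup R_n/\kappa_n\ge\gamma(1-4\delta)/(1+2\delta)\quad\text{w.p.1}.$$

Letting $\delta\downarrow0$ proves the lower bound in (1.4), and also (i). Part (ii) follows from Lemma 2.2(iii).

For the lower bound in (iii), use Lemma 4.4 with $s=\lfloor L_n/(1+\delta)\rfloor$, together with Lemma 2.2(iii) and (2.1). If $V_0=\infty$, the upper bound follows from (1.4), because $K$ increases to infinity. If $V_0<\infty$, it follows from Koksma's inequality $|R_m|\le V_0$. □

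REMARK. The Winsorizing in $\kappa_n$ cannot be omitted under finite variance alone. Let $\psi\ge0$ be monotone, and let $G(x)=E\{\psi^2;\psi>x\}$ decrease so slowly that $G(n^2)\sim G(\sqrt{L_n})$. The proof of (2.3) gives $K(L_n)\ge cL_nG(n^2)^{1/2}$. On the other hand, the choice $v=\psi^{[\sqrt{L_n}]}$ gives $\kappa_n=o(L_nG(n^2)^{1/2})$. □

**4.4. *Specific examples.*** A function $v$ with values in $[a,b]$ is no closer to $\psi$ than $\psi$ Winsorized to $[a,b]$. For monotone $\psi$ it follows that

$$K(t)=\inf_{a\le b}\Big\{b-a+t\big[E(\psi-b)_+^2+E(a-\psi)_+^2\big]^{1/2}\Big\}.\tag{4.7}$$

Conditions V and M hold in each of the following cases. In (i)–(iii), $\psi(x)=x$ and $\mu=EX_1$.

(i) *Normal.* For the standard normal, $\log E(X_1-b)_+^2\sim-b^2/2$. The optimal $b$ and $-a$ are thus asymptotic to $2\sqrt{\log t}$. In general $K(t)\sim4\sigma\sqrt{\log t}$, which proves (1.5).

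(ii) *Exponential.* Here $K(t)\sim2\mu\log t$, so

$$\limsup_{n\to\infty}\frac{\bar X_n-\mu}{D_n\log\log\log n}=2\mu\quad\text{w.p.1}.$$

(iii) *Pareto.* Let $P\{X_1>x\}=x^{-p}$ for $x\ge1$, with $p>2$. Then $E(X_1-b)_+^2=2b^{2-p}/[(p-1)(p-2)]$ for $b\ge1$. Minimizing in (4.7) gives

$$\limsup_{n\to\infty}\frac{\bar X_n-\mu}{D_n(\log\log n)^{2/p}}=\frac p{p-2}\Big[\frac{2(p-2)}{\pi^2(p-1)}\Big]^{1/p}\quad\text{w.p.1}.$$

(iv) *The sample variance $s_n^2$ of normal observations.* Take $\psi(x)=(x-\mu)^2$. The argument of (i), applied on each side of $\mu$, gives $K(t)\sim8\sigma^2\log t$. Also $(\bar X_n-\mu)^2=o(D_n)$ w.p.1, by (4.1) and the Hartman–Wintner law. Hence

$$\limsup_{n\to\infty}\frac{s_n^2-\sigma^2}{D_n\log\log\log n}=8\sigma^2\quad\text{w.p.1}.$$

**4.5. *A case with a smaller constant.*** To attain the constant 1, the bridge must be close to its maximum modulus wherever the optimal $v$ varies. This is too costly when the variation is spread throughout the interval.

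THEOREM 4.2. *Let $F$ be uniform on $(0,1)$, and let $\psi(x)=\sum_{j\ge1}2^{-j/2}\cos(2^j\pi x)$. Then $\limsup|R_n|/\kappa_n<1$ w.p.1.*

PROOF. Let $p_t$ be the partial sum over $2^j\le t$. Then $\|p_t'\|_\infty\le C\sqrt t$ and $\|\psi-p_t\|_\infty\le C/\sqrt t$. These bounds, and Lemma 2.1 with $u(x)=\sin(2^j\pi x)$, show that $K(t)\asymp\sqrt t$.

Fix a large $t$ and write $K=K(t)$. By Helly's theorem, the infimum in (1.3) is attained by some right-continuous $v$. Let $\nu=|dv|$, and divide $(0,1)$ into $m=\lceil t\rceil$ equal cells.

We first show that $\nu$ is large and spread out. For fixed $A>1$,

$$cK/\sqrt A\le K(t/A)\le\|v\|_V+K/A.$$

Taking $A$ large gives

$$c_1K\le\|v\|_V\le K.\tag{4.8}$$

Next let $U$ be a union of at most $\eta m$ cells. Choose $\chi$ with $0\le\chi\le1$ and $|\chi'|\le m$, equal to 1 on $U$ and supported on a set of length at most $3\eta$. Put $\tilde v=(1-\chi)v+\chi p_t$. Since $\|p_t-v\|_2\le C/\sqrt t$,

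$$\|\tilde v\|_V\le\|v\|_V-\nu(U)+\int\chi|p_t'|+\int|\chi'|\,|p_t-v|\le\|v\|_V-\nu(U)+C\sqrt{\eta t}.$$

Also $t\|\psi-\tilde v\|_2\le t\|\psi-v\|_2+C\sqrt{\eta t}$. The minimality of $v$ gives

$$\nu(U)\le C\sqrt\eta\,K.\tag{4.9}$$

Now let $\delta>0$ be small, and put $\mathcal E=\{|B[\psi]|>(1-\delta)K\|B\|\}$. Constants do not depend on $\delta$ unless so marked. We discard two parts of $\mathcal E$.

(a) Discard the part on which $|B[\psi-v]|>(1+\delta)t\|\psi-v\|_2\|B\|$. By Lemma 3.1, its probability is at most $C_\delta e^{-(1+\delta/2)\pi t/2}$.

(b) Discard the part on which $\|B\|>C_1/\sqrt t$. Choose a fixed $A$ with $\|p_{t/A}\|_V\le K/4$. On this part, $|B[\psi-p_{t/A}]|\ge K\|B\|/4\ge cC_1$. The variance of $B[\psi-p_{t/A}]$ is at most $C/t$. So the probability is at most $e^{-2t}$ if $C_1$ is large.

On the remainder $\mathcal E'$ we have

$$\int|B|\,d\nu\ge|B[v]|\ge(\|v\|_V-2\delta K)\|B\|.$$

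Let $Q=\{x:|B(x)|\ge(1-\sqrt\delta)\|B\|\}$. By Markov's inequality and (4.8),

$$\nu(Q)\ge(c_1-2\sqrt\delta)K\ge c_1K/2.$$

The cells $I$ with $\nu(Q\cap I)\ge(c_1/4)\nu(I)>0$ therefore carry $\nu$-mass at least $c_1K/4$. By (4.9), there are at least $c_2t$ such cells.

In each cell of positive mass, choose a point $x_i$ according to the normalized restriction of $\nu$, independently of each other and of $B$. By Chebyshev's inequality, for each path in $\mathcal E'$, at least $c_3t$ of these points fall in $Q$ with conditional probability at least $\frac12$.

Now fix the points instead. Suppose that $\|B\|\le C_1/\sqrt t$ and that at least $c_3t$ of them lie in $Q$. Then some $c_4t$ or more of these are separated by at least $1/m$ from each other and from 0 and 1. Their values $|B(x_i)|$ all lie in one of $O(\delta^{-1/2})$ fixed intervals of length $2C_1\sqrt{\delta/t}$.

Given its values at the preceding selected points, $B(x_i)$ has density at most $C\sqrt t$. Summing over intervals and subsets, we obtain

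$$P(\mathcal E')\le C\delta^{-1/2}\,2^m\,(C\sqrt\delta)^{c_4t}\le e^{-2t}$$

for a sufficiently small fixed $\delta$ and all large $t$.

Thus $P(\mathcal E)\le C_\delta e^{-(1+\delta/2)\pi t/2}$. Since $\psi$ is bounded, $h_k=\psi$ for large $k$. Take $t=2L_N/\pi$ and apply Lemma 4.3 with $\rho=1-\delta$. □

## 5. Application to quasi-differentials.

**5.0. *Preliminary remarks.*** Consider statistics $T_n\to T_0$ w.p.1 such that

$$T_n-T_0=[1+\omega(W_n)]\,S_n+o(D_n)\quad\text{w.p.1}.\tag{5.1}$$

Here $W_n$ is either $S_n$ or $T_n-T_0$, and $\omega(x)\to\omega(0)=0$ as $x\to0$. This is a strong stochastic quasi-differential with $Z_n=1+\omega(W_n)$. In (1.1) we understand $x\mapsto T(F;\delta_x-F)$ to be Borel measurable. There are two principal instances of (5.1).

(i) *Functions of a mean.* Let $T_n=\phi(\int\psi\,dF_n)$, with $\phi'(\mu)=1$ at $\mu=\int\psi\,dF$. Then (5.1) holds with $W_n=S_n$ and $\omega(x)=[\phi(\mu+x)-\phi(\mu)]/x-1$.

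(ii) *M-estimates.* Let $\Psi$ be continuous, with $\|\Psi(\cdot-b)-\Psi\|_V\to0$ as $b\to0$. Put $\lambda(b)=\int\Psi(x-b)\,dF(x)$, and suppose that $\lambda(T_0)=0\ne\lambda'(T_0)$. Let $T_n$ be strongly consistent roots of $\int\Psi(x-T_n)\,dF_n(x)=0$. By Koksma's inequality,

$$\lambda(T_n)=-\int\Psi(x-T_0)\,d(F_n-F)(x)+o(D_n)\quad\text{w.p.1}.$$

So (5.1) holds with $W_n=T_n-T_0$ and

$$\psi(x)=-\frac{\Psi(x-T_0)}{\lambda'(T_0)},\qquad\omega(x)=\frac{x\lambda'(T_0)}{\lambda(T_0+x)}-1.$$

This is Theorem 4.4 of Boos and Serfling (1977).

**5.1. *When a quasi-differential is a differential.***

THEOREM 5.1. *Let $\{X_i\}$ be independent with continuous distribution function $F$. Suppose that $0<\operatorname{Var}\psi(X_1)<\infty$ and that (5.1) holds.*

(i) *The ratio $(T_n-T_0)/(\kappa_nD_n)$ has the same upper limit as $R_n/\kappa_n$, w.p.1. Also, $T_n-T_0=O(D_n)$ w.p.1 if and only if $V_0<\infty$.*

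(ii) *The statistics $T_n$ have a strong stochastic differential if*

$$\omega(x)\,K\big(\log\log(1/|x|)\big)\to0,\qquad x\to0.\tag{5.2}$$

(iii) *Suppose that Condition M holds and that $|\omega|$ is monotone on each side of 0, near 0. Then (5.2) is also necessary for the existence of a strong stochastic differential.*

PROOF. (i) By (5.1) and (1.4), $(T_n-T_0)/D_n-R_n=o(\kappa_n)$ w.p.1. Use (1.4) again, with $\kappa_n\to V_0$.

(ii) The laws of the iterated logarithm for $S_n$ and $D_n$ give $|W_n|\le n^{-1/3}$ for large $n$, w.p.1. When $W_n\ne0$, (1.4) and (2.1) then give

$$|R_n|\le2K(L_n)\le4K\big(\log\log(1/|W_n|)\big).$$

Hence $\omega(W_n)R_n\to0$ w.p.1, which is (1.1) with linear term $S_n$.

(iii) Suppose that (1.1) holds, and put $f(x)=T(F;\delta_x-F)$. Comparison with (5.1) shows that

$$n^{-1/2}\sum_{i\le n}[f(X_i)-\psi(X_i)+E\psi(X_1)]\to0\quad\text{in probability}.$$

The characteristic function $\varphi$ of a summand thus satisfies $n(1-|\varphi(n^{-1/2})|^2)\to0$. By Fatou's lemma the summands are degenerate, and so they vanish w.p.1. The differential is therefore $S_n$, and

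$$\omega(W_n)R_n\to0\quad\text{w.p.1}.\tag{5.3}$$

Fix a sample sequence for which the preceding almost sure statements hold. For small $x>0$, put $s=\lfloor\frac12\log\log(1/x)\rfloor$. Lemma 4.4 with $\delta=\frac18$, together with Lemma 2.2(iii), provides an $n$ with

$$s\le L_n\le9s/8,\qquad R_n\ge c\,K\big(\log\log(1/x)\big).$$

As $x\to0$, we have $n\to\infty$ and $n=o(1/x)$. Also $W_n=(1+o(1))S_n+o(D_n)$, and $D_n\ge1/(2n)$ by continuity of $F$. Hence $W_n\ge c/n\ge x$. Since $W_n\to0$, monotonicity gives

$$|\omega(x)|\,K\big(\log\log(1/x)\big)\le C\,|\omega(W_n)|\,R_n.$$

The right side tends to 0 by (5.3). For $x<0$, apply Lemma 4.4 to $-\psi$. □

COROLLARY 5.1. *Let $F$ and $\psi$ be as in Theorem 5.1, and assume Condition M. Then $\phi(\int\psi\,dF_n)$ has a strong stochastic differential for every $\phi$ differentiable at $\mu$ if and only if $V_0<\infty$. If $V_0=\infty$, this fails for some convex, continuously differentiable $\phi$.*

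PROOF. By adding a linear function, we may assume $\phi'(\mu)=1$. If $V_0<\infty$, then (5.2) always holds. Otherwise choose a convex $C^1$ function with

$$\phi'(\mu+x)=1+\operatorname{sgn}(x)\,K\big(\log\log(1/|x|)\big)^{-1/2}$$

for small $x\ne0$. Then $\omega$ is monotone, and $|\omega(x)|\ge\frac12K(\log\log(2/|x|))^{-1/2}$. Thus (5.2) fails. □

The statistic $\int\psi\,dF_n$ is linear and so has a differential. The corollary therefore shows that the chain rule fails for strong stochastic differentials.

**5.2. *Expectiles.*** The $\tau$-expectile $T_0$ of Newey and Powell (1987) is the M-functional with $\Psi(x)=\tau x$ for $x\ge0$ and $\Psi(x)=(1-\tau)x$ for $x<0$. Let $K_1(t)$ denote (4.7) for $\psi(x)=x$.

COROLLARY 5.2. *Let $F$ be continuous, with $E\{X_1^2[\log\log(3+|X_1|)]^2\}<\infty$. Let $0<\tau<1$ and $\tau\ne\frac12$. The sample $\tau$-expectile has a strong stochastic quasi-differential. It has a strong stochastic differential if and only if*

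$$[F(T_0+x)-F(T_0-x)]\;K_1\big(\log\log(1/x)\big)\to0,\qquad x\downarrow0.\tag{5.4}$$

PROOF. The score is strictly increasing, so the sample root is unique and, by the strong law, strongly consistent. Also

$$\|\Psi(\cdot-b)-\Psi\|_V=|2\tau-1|\,|b|,\qquad\lambda'(b)=-[\tau+(1-2\tau)F(b)].$$

Thus (5.1) holds. Since $\lambda'$ is monotone, so is $\omega$, and

$$|\omega(x)|\asymp\Big|\int_0^1F(T_0+xy)\,dy-F(T_0)\Big|.$$

The right side lies between $\frac12|F(T_0+x/2)-F(T_0)|$ and $|F(T_0+x)-F(T_0)|$. The function $\psi$ and its inverse are Lipschitz, so $K\asymp K_1$ by (2.2). Hence (5.2) is equivalent to (5.4). □

EXAMPLE. Let $F$ have nonzero mean and a density which agrees with a normal density outside a bounded interval. Suppose that, for some $\beta>0$ and all small $x>0$,

$$F(x)-F(-x)=[\log\log\log(1/x)]^{-\beta}.$$

Choose $\tau$ so that $T_0=0$. Then $\tau\ne\frac12$, because the mean is nonzero. Here $K_1(t)\asymp\sqrt{\log t}$, so a strong stochastic differential exists exactly when $\beta>\frac12$. For $\beta\le\frac12$, the quasi-differential of Boos and Serfling cannot be replaced by any differential. □

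**5.3. *Comparisons with other results.*** Boos and Serfling (1977) introduced the quasi-differential as a device which is easier to verify and may need fewer restrictions; see also Boos and Serfling (1980). Corollary 5.2 shows that it is strictly more general within their own class of M-estimates. Example 4.4(iv) shows that, for normal data, the sample standard deviation violates their condition (4.98) by a factor of order $\log\log\log n$.

The laws of Hartman and Wintner and of Mogulskii together give $\limsup|R_n|/L_n\le4\sigma/\pi$, where $\sigma^2=\operatorname{Var}\psi(X_1)$. Functions of bounded variation are dense in $L^2$, so $K(t)=o(t)$, and Theorem 4.1 improves this bound for every $\psi$. The bare unboundedness of $R_n$ when $V_0=\infty$ is accessible from functional laws of the type of Finkelstein (1971), and we claim no novelty for it. We know of no earlier determination of the rate.

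Lind (2020) extends Koksma's inequality to functions of infinite variation by a deterministic bound, which is informative for bounded functions. Dudley (1992) replaces the supremum norm by $p$-variation norms. Krätschmer and Zähle (2017) prove quasi-Hadamard differentiability of expectiles with respect to the $L^1$ norm. These results do not identify the almost sure size of $R_n$.

The use of a $K$-functional to describe a tail probability follows Montgomery-Smith (1990), who treated Rademacher sums with the pair $(\ell^1,\ell^2)$. The balancing of a Cameron–Martin shift against a small ball probability, as in (3.4), comes from the Chung-type functional laws of Csáki (1980) and de Acosta (1983); see also Deheuvels (2000) and Berthet and Lifshits (2002). Those laws concern the distance to a fixed target function. Here the shift changes with $n$, and its energy is unbounded.

We have not determined the value of the upper limit in Theorem 4.2, nor whether $\frac12$ is the best constant in (1.4).
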